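\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\gmax}{\gamma_{max}}
\newcommand{\Usum}{U_{\Sigma}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\work}{\mathit{work}}

\begin{document}

\title{The Capacity Augmentation Bound of Global EDF Is Not 2.618: Corrected Schedulability Bounds for Parallel Real-Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since 2014, the capacity augmentation bound of Global Earliest-Deadline-First (G-EDF) scheduling for sporadic DAG tasks with implicit deadlines has been taken to be exactly $(3+\sqrt5)/2\approx2.618$. This result was later refined to the utilization-tensity bound $U\le(1-\gamma)^2$, where $U$ is the normalized utilization and $\gamma$ the maximum tensity. We show that both bounds are false. Three tasks on 64 processors pass both tests and miss a deadline. With sufficiently many processors, the second bound fails for every $0<\gamma<1$, and no capacity augmentation bound below $(3+\sqrt6)/2\approx2.725$ holds. We then prove that G-EDF meets all deadlines if $U+\sqrt{U\gamma}+\gamma\le1$, which gives a capacity augmentation bound of $3$. If the relative deadlines that determine the priorities are stretched by a suitable common factor, $U\le1-\sqrt\gamma$ suffices, and the bound $2.618$ does hold. Both new tests remain valid when releases obey only a token-bucket constraint. In that larger model both are exact as the number of processors grows, and the stretched scheduler has the best bound among all global job-level fixed-priority schedulers that rank the jobs of each task in release order.
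\end{abstract}

\section{Introduction}

A schedulability bound condenses the worst-case behavior of a scheduler into one inequality. Since the work of Liu and Layland \cite{liu}, such bounds have been used both to admit task sets and to choose between schedulers.

For parallel tasks modeled as Directed Acyclic Graphs (DAGs) \cite{baruah12}, a bound has to involve two parameters. One is the normalized utilization $U$. The other is the maximum \emph{tensity} $\gmax$, the largest ratio of critical path length to deadline. A \emph{capacity augmentation bound} $\rho$ guarantees schedulability when both are at most $1/\rho$. A \emph{utilization-tensity bound} describes the whole trade-off between them.

For Global Earliest-Deadline-First (G-EDF) scheduling of sporadic DAG tasks with implicit deadlines, the first question has been regarded as closed. Li et al.\ gave a lower bound of $(3+\sqrt5)/2$ \cite{li13} and then a matching upper bound \cite{li14}. The utilization-tensity bound $U\le(1-\gmax)^2$ was derived along the same lines \cite{jiang20}. Jiang, Guan, Yang, Tang and Yi \cite{source} carried this approach over to Global Rate-Monotonic (G-RM) scheduling. They observed that the resulting curves cross, with G-EDF ahead at small tensity and G-RM ahead at large tensity. Their comparison raises two questions. Where does the curve of G-EDF really lie? And can an equally simple global scheduler do well across the whole range?

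We obtain the following results for implicit-deadline DAG tasks on identical processors.

\begin{itemize}
\item \emph{The accepted bounds for G-EDF are false.} We give a counterexample with three tasks and four jobs. It needs no deadline ties and no early completions. On sufficiently many processors, $(1-\gmax)^2$ is unsafe at every tensity in $(0,1)$, and the capacity augmentation bound is at least $(3+\sqrt6)/2\approx2.725$.

\item \emph{A correct bound.} G-EDF meets all deadlines if
\[
U+\sqrt{U\gmax}+\gmax\le1 .
\]
This is asymptotically exact as $\gmax\to1$, and it gives a capacity augmentation bound of $3$. The best earlier value that we know to survive the counterexample is $1+2\sqrt2\approx3.83$ \cite{sun18}.

\item \emph{A scheduler that does achieve $2.618$.} Order the jobs by release time plus $\lambda$ periods, where G-EDF uses $\lambda=1$. With $\lambda=2-U$, all deadlines are met if $U\le1-\sqrt{\gmax}$. This region contains both our G-EDF region and the G-RM region stated in \cite{source}. With $\lambda$ fixed to the golden ratio, the capacity augmentation bound is at most $(3+\sqrt5)/2$, strictly better than that of G-EDF.

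\item \emph{Exactness under bursty releases.} Both tests also hold for token-bucket releases. In that model neither can be improved by a bound independent of the number of processors. Moreover, no global job-level fixed-priority scheduler that ranks the jobs of each task in release order can exceed $1-\sqrt{\gmax}$.
\end{itemize}

For sporadic releases we do not determine the exact capacity augmentation bound of G-EDF. We show that it lies in $[(3+\sqrt6)/2,\,3]$.

\section{Model}

A task set $\tau=\{\tau_1,\dots,\tau_n\}$ runs on $m\ge2$ identical unit-speed processors. A \emph{sporadic} task $\tau_i$ is given by a DAG and a period $T_i$. Each vertex has a worst-case execution time (WCET), and the edges are precedence constraints. The \emph{volume} $C_i>0$ is the sum of the WCETs. The \emph{critical path length} $L_i$ is the largest sum of WCETs along a path. The task releases copies of its DAG, called \emph{jobs}, at least $T_i$ apart. A job $J$ released at $r(J)$ has deadline $r(J)+T_i$. We write
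\begin{align*}
u_i&=C_i/T_i, & \Usum&=\textstyle\sum_i u_i, & U&=\Usum/m,\\
\gamma_i&=L_i/T_i, & \gmax&=\textstyle\max_i\gamma_i .
\end{align*}
Our tests depend on the critical paths only through
\[
\ell_i=(1-1/m)L_i,\qquad \hat\gamma=(1-1/m)\gmax .
\]

Our positive results hold for a larger class of tasks, defined by the token-bucket constraint of network calculus \cite{cruz}.

\begin{definition}\label{d:bursty}
A \emph{bursty} task with parameters $(C_i,L_i,T_i)$ releases DAG jobs with critical path length at most $L_i$ and relative deadline $T_i$. The total work it releases in any closed interval of length $x\ge0$ is at most $u_i(T_i+x)$.
\end{definition}

A sporadic task releases at most $1+x/T_i$ jobs in such an interval, so every sporadic task is a bursty task.

\subsection{Runtime Scheduling and Schedulability}

An unfinished vertex is \emph{eligible} once its job is released and its predecessors in that job have finished. Vertices of length zero finish as soon as they become eligible. The schedulers we consider are global and preemptive. At each instant they run the $m$ eligible vertices whose jobs have the highest priorities, or all eligible vertices if there are fewer than $m$. Ties are broken arbitrarily.

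A \emph{priority-point scheduler} \cite{leontyev} has a parameter $\Pi_i>0$ for each task. A job $J$ of $\tau_i$ has priority point $r(J)+\Pi_i$, and an earlier priority point means a higher priority. G-EDF is the case $\Pi_i=T_i$.

A task set is \emph{schedulable} if all jobs meet their deadlines in every legal release sequence. Every sequence has a first release, before which the processors are idle. As in \cite{source}, releases, execution times and scheduling decisions are integral. Only our examples use this convention. In the examples every vertex runs for exactly its WCET, while the positive results also allow early completion.

\section{Background and Existing Results}\label{s:background}

This section recalls the two types of bounds and the argument behind their accepted values for G-EDF. None of our theorems relies on the results quoted here.

\subsection{Capacity Augmentation Bound}

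\begin{definition}[\cite{li13}]
A scheduler has \emph{capacity augmentation bound} $\rho$ if it schedules every task set with $U\le1/\rho$ and $\gmax\le1/\rho$.
\end{definition}

Unless $m$ is specified, a bound must hold for all $m$.

Consider a reference schedule that runs every vertex as early as possible on infinitely many processors of speed $\sigma$. For a sporadic task, let $\work(\tau_i,t,\sigma)$ be the most work this schedule can perform in an interval of length $t$ on jobs of $\tau_i$ with deadlines in that interval. If $j\ge1$ jobs contribute, then $t\ge jT_i-L_i/\sigma\ge j(T_i-L_i/\sigma)$. Hence, for $\sigma>\gamma_i$,
\begin{equation}\label{e:work}
\work(\tau_i,t,\sigma)\le\frac{u_i\,t}{1-\gamma_i/\sigma}.
\end{equation}

After rescaling, Bonifaci et al.\ \cite{bonifaci} show that G-EDF schedules $\tau$ on unit-speed processors if, for some $\sigma\in[\gmax,1]$,
\begin{equation}\label{e:valid}
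\forall t>0:\ \sum_i\work(\tau_i,t,\sigma)\le(m-(m-1)\sigma)\,t .
\end{equation}
With $\sigma=\sqrt{\gmax}$, (\ref{e:work}) and (\ref{e:valid}) give the test $U\le(1-\sqrt{\gmax})^2$ and a capacity augmentation bound of $4$.

\subsection{Utilization-Tensity Bound}

The stronger bounds of \cite{li14,jiang20} come from a variant of (\ref{e:valid}); see \cite[Lemmas 4 and 8]{source}. On unit-speed processors it reads
\begin{equation}\label{e:invalid}
\forall t>0:\ \sum_i\work(\tau_i,t,1)\le(m-(m-1)\gmax)\,t .
\end{equation}
By (\ref{e:work}), condition (\ref{e:invalid}) holds whenever
\begin{equation}\label{e:old}
U\le(1-\gmax)^2 ,\qquad \gmax<1 .
\end{equation}
Setting $U=\gmax=1/\rho$ gives $\rho=(3+\sqrt5)/2$.

The two sides of (\ref{e:invalid}) belong to different instances of (\ref{e:valid}). The left side has $\sigma=1$ and the right side has $\sigma=\gmax$. In effect, a job released before the interval is assumed to have suffered no delay so far. The next section shows that (\ref{e:invalid}) is not a sufficient condition.

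The G-RM arguments in \cite{li14} and \cite[Lemma 14]{source} pair the same two speeds. Our examples concern G-EDF only, and we do not claim that the G-RM bounds stated there are false.

\section{Negative Results for G-EDF}

For positive integers $x$ and $q$, the \emph{fork} $F(x,q)$ consists of a \emph{head} vertex of WCET $x$ followed by a \emph{fan} of $mq$ parallel unit vertices. It has volume $x+mq$ and critical path length $x+1$. When it has the highest priority, the fan occupies all processors for $q$ time units. A dummy tail can be added if a unique sink is required.

In the lower bound of Li et al.\ \cite{li13}, a fan blocks a sequential job. We use two forks that also delay each other. Early jobs of $\tau_2$ delay the fan of $\tau_1$, which in turn delays the next job of $\tau_2$. The utilization of $\tau_2$ is thus counted once but causes delay twice.

\begin{lemma}\label{l:three}
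Let $\tau_1=F(x_1,q_1)$ and $\tau_2=F(x_2,q_2)$, and let $\tau_3$ be a single vertex of WCET $x_3$. Let $k\ge1$ be an integer and $R=x_1+kq_2$. These sporadic tasks are not schedulable by G-EDF if
\begin{gather}
x_2+q_2<T_2,\qquad kT_2\le R+x_2,\label{e:c1}\\
R+T_2=T_1+1,\qquad q_1+x_2+T_3=T_2+1,\label{e:c2}\\
q_2+x_3>T_3 .\label{e:c3}
\end{gather}
\end{lemma}

\begin{proof}
Release $\tau_1$ at time $0$. Release $\tau_2$ at times $R-kT_2,\dots,R-T_2,R$. Release $\tau_3$ at time $R'=R+q_1+x_2$.

The first $k$ jobs of $\tau_2$ have deadlines at most $R<T_1$, so they run without delay. By (\ref{e:c1}), their fans are disjoint in time, the first starts no earlier than $0$, and the last ends before $R$. The head of $\tau_1$ runs exactly when none of these fans does. It therefore finishes at $x_1+kq_2=R$.

By (\ref{e:c2}), the three remaining jobs, those of $\tau_1,\tau_2,\tau_3$, have deadlines $T_1$, $T_1+1$ and $T_1+2$. So the fan of $\tau_1$ occupies all processors in $[R,R+q_1)$. The head of $\tau_2$ then runs in $[R+q_1,R')$, and its fan occupies all processors in $[R',R'+q_2)$. The job of $\tau_3$ finishes at $R'+q_2+x_3$, which is after its deadline by (\ref{e:c3}).
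\end{proof}

\begin{theorem}\label{t:example}
There is a set of three sporadic tasks on $64$ processors with $\gmax=0.38$ and $U<0.38$ that G-EDF does not schedule. Hence $(3+\sqrt5)/2$ is not a capacity augmentation bound of G-EDF, and neither (\ref{e:invalid}) nor (\ref{e:old}) is sufficient.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:three} with $k=1$ and
\begin{align*}
\tau_1&=F(379,117), & T_1&=1000,\\
\tau_2&=F(189,122), & T_2&=500,\\
x_3&=74, & T_3&=195 .
\end{align*}
Here $R=501$, and Table~\ref{tab:schedule} shows the schedule. The tensities are $0.38$, $0.38$ and $74/195<0.38$. Also
\[
\Usum=\tfrac{7867}{1000}+\tfrac{7997}{500}+\tfrac{74}{195}<24.25<0.38\cdot64 .
\]
Finally, $2/(3+\sqrt5)>0.381$ and $(1-0.38)^2>0.384$.
\end{proof}

\begin{table}[t]
\centering
\caption{The schedule in Theorem~\ref{t:example}. The releases are $\tau_1$ at $0$, $\tau_2$ at $1$ and $501$, and $\tau_3$ at $807$.}
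\label{tab:schedule}
\begin{tabular}{lll}
\hline
Interval & Running & Blocked\\
\hline
$[0,1)$ & head of $\tau_1$ & \\
$[1,190)$ & heads of $\tau_1$ and $\tau_2$ & \\
$[190,312)$ & fan of $\tau_2$ (deadline $501$) & head of $\tau_1$\\
$[312,501)$ & head of $\tau_1$ & \\
$[501,618)$ & fan of $\tau_1$ (deadline $1000$) & head of $\tau_2$\\
$[618,807)$ & head of $\tau_2$ & \\
$[807,929)$ & fan of $\tau_2$ (deadline $1001$) & $\tau_3$\\
$[929,1003)$ & $\tau_3$ (deadline $1002$, missed) & \\
\hline
\end{tabular}
\end{table}

We next optimize the construction. For $0<\gamma<1$, let $U^*(\gamma)$ be the supremum of all $V$ such that, for every $m$, G-EDF schedules every sporadic task set with $\gmax\le\gamma$ and $U\le V$. This is the exact utilization-tensity bound of G-EDF.

\begin{lemma}\label{l:family}
Let $0<\gamma<1$ and $s=1-\gamma$. Let $k\ge1$ be an integer, and suppose that
\begin{equation}\label{e:theta}
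\frac{s}{1+ks^2}<\theta<\min\Big\{s,\frac1{k+s}\Big\}.
\end{equation}
Then
\begin{equation}\label{e:family}
U^*(\gamma)\le s\theta+\frac{(s-\theta)^2}{ks\theta}<s^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta_2=(s-\theta)/k$ and $\beta_1=s\theta-\beta_2/s$. Both are positive by (\ref{e:theta}). The middle term of (\ref{e:family}) equals
\[
\beta_1+\beta_2/\theta=s^2-(s-\theta)\beta_1/\theta ,
\]
which proves the second inequality.

Suppose first that $\gamma$ and $\theta$ are rational. For a large integer $N$ that clears all denominators, set
\begin{align*}
T_1&=N, & x_1&=\gamma N, & q_1&=\beta_1N,\\
T_2&=\theta N+1, & x_2&=\gamma\theta N, & q_2&=\beta_2N,\\
T_3&=q_2/s+2, & x_3&=\gamma q_2/s+3 .
\end{align*}
Then $R=(1-\theta)N$, and (\ref{e:c2}) and (\ref{e:c3}) follow by substitution. The first part of (\ref{e:c1}) holds because $\beta_2<s^2\theta<s\theta$. The second reads $(k+s)\theta N+k\le N$, which holds for large $N$. By Lemma~\ref{l:three}, the set is unschedulable for every $m\ge2$. As $N,m\to\infty$, all three tensities tend to $\gamma$, and $U$ tends to $\beta_1+\beta_2/\theta$.

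Now let $\gamma$ and $\theta$ be arbitrary. Condition (\ref{e:theta}) is open, so the construction applies to rational pairs $(\gamma',\theta')$ that tend to $(\gamma,\theta)$ with $\gamma'<\gamma$. For large $N$ these sets have $\gmax\le\gamma$. The first inequality follows by continuity.
\end{proof}

\begin{theorem}\label{t:lower}
For sporadic tasks under G-EDF:
\begin{enumerate}
\item $U^*(\gamma)<(1-\gamma)^2$ for every $0<\gamma<1$;
\item every capacity augmentation bound that holds for all $m$ is at least $(3+\sqrt6)/2$;
\item $U^*(1-s)\le s^2-s^3/4+O(s^4)$ as $s\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k=1$ the interval (\ref{e:theta}) is nonempty, because $0<s<1$. This proves part 1.

The choice $\theta=s/\sqrt{1+ks^2}$ satisfies (\ref{e:theta}) whenever $(k+s)s<\sqrt{1+ks^2}$. In that case (\ref{e:family}) becomes
\begin{equation}\label{e:opt}
U^*(1-s)\le\frac2k\big(\sqrt{1+ks^2}-1\big).
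\end{equation}
For $k=1$ the requirement is $2s^3+s^4<1$, which holds for $s\le0.7$. Take $\gamma_0=2/(3+\sqrt6)$, so that $s=2\sqrt6/3-1<0.7$. Then $\sqrt{1+s^2}=2-\sqrt6/3=1+\gamma_0/2$, and (\ref{e:opt}) gives $U^*(\gamma_0)\le\gamma_0$. A capacity augmentation bound $\rho<1/\gamma_0$ would give $U^*(\gamma_0)\ge1/\rho>\gamma_0$. This proves part 2.

For part 3, let $s\le1/2$ and $k=\lfloor1/s\rfloor-1$. Then $(k+s)s<1$, so (\ref{e:opt}) applies. Its right side is $s^2-ks^4/4+O(k^2s^6)$, and $k=1/s+O(1)$.
\end{proof}

\section{New Analysis for G-EDF}

A correct analysis must allow a job to be delayed by jobs that were themselves delayed, to any depth. We handle all depths at once by comparing the unused processor capacity with a curve $\phi$ on intervals of every length. Throughout this section the tasks may be bursty.

For a set $H$ of jobs and an interval $I$, define
\[
\idle_H(I)=|I|-\tfrac1m\,(\text{work of $H$ executed in }I).
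\]
This quantity is additive over intervals and lies between $0$ and $|I|$. The first lemma is Graham's critical path argument \cite{graham}.

\begin{lemma}\label{l:graham}
Suppose every job in $H$ has higher priority than every job outside $H$. If a job $J\in H$ of $\tau_i$ is unfinished at time $t\ge r(J)$, then $\idle_H([r(J),t])<\ell_i$.
\end{lemma}

\begin{proof}
Consider the instants in $[r(J),t]$ at which fewer than $m$ processors run jobs of $H$. At these instants all eligible vertices of $J$ run, so its longest remaining path shrinks at unit rate. Since $J$ is unfinished at $t$, these instants have total length less than $L_i$. At each of them at least one processor runs $J$, so $\idle_H$ grows at rate at most $1-1/m$. At other instants it does not grow.
\end{proof}

Fix a priority-point scheduler. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\phi(t)\le ct$ for some constant $c<1$. For $t>0$ define
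\begin{align*}
Z_i(t)&=\{z\ge\Pi_i:\ \phi(z)\le\phi(t)+\ell_i\},\\
W_i(t)&=\sup_{z\in Z_i(t)}u_i\,(T_i+z-\Pi_i),
\end{align*}
with $W_i(t)=0$ if $Z_i(t)$ is empty.

\begin{lemma}\label{l:key}
Suppose that
\begin{equation}\label{e:key}
\forall t>0:\ \sum_iW_i(t)\le m\,(t-\phi(t)).
\end{equation}
If $\phi(\Pi_k)\ge\ell_k$, then every job of $\tau_k$ finishes within
\[
R_k=\Pi_k-\phi(\Pi_k)+\ell_k
\]
time units of its release.
\end{lemma}

\begin{proof}
Let $J$ be a job of $\tau_k$ with priority point $p$. Let $H$ consist of all jobs with priority point at most $p$, and put
\[
y(t)=\idle_H([p-t,p]).
\]
We claim that $y(t)\ge\phi(t)$ for all $t\ge0$.

The total work of $H$ is finite and $\phi(t)\le ct$, so $\phi(t)-y(t)\to-\infty$ as $t\to\infty$. Also $\phi-y$ is continuous and vanishes at $0$. If the claim fails, $\phi-y$ therefore attains a positive global maximum at some $t>0$.

Take a job of $\tau_i$ in $H$ that performs work in $[p-t,p]$, and write its release time as $p-z$. Membership in $H$ means $z\ge\Pi_i$. If $z\le t$, then $\phi(z)\le\phi(t)$. If $z>t$, the job is unfinished at $p-t$, so the choice of $t$ and Lemma~\ref{l:graham} give
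\[
\phi(z)-\phi(t)\le y(z)-y(t)<\ell_i .
\]
In both cases $z\in Z_i(t)$.

Choose $z$ for the earliest such job of $\tau_i$. All such jobs are released in $[p-z,p-\Pi_i]$, so by Definition~\ref{d:bursty} their total work is at most $W_i(t)$. Summing over the tasks,
\[
m\,(t-y(t))\le\sum_iW_i(t)\le m\,(t-\phi(t)).
\]
This contradicts $\phi(t)>y(t)$ and proves the claim.

Note that $0\le R_k\le\Pi_k$ and $r(J)=p-\Pi_k$. If $J$ were unfinished at $r(J)+R_k$, Lemma~\ref{l:graham} would give
\[
y(\Pi_k)<\ell_k+(\Pi_k-R_k)=\phi(\Pi_k),
\]
contrary to the claim.
\end{proof}

\subsection{Utilization-Tensity Bound}

With a linear $\phi$, Lemma~\ref{l:key} is an interval extension argument of the kind used in \cite{baker,baruah10,bonifaci}. For G-EDF we use a convex $\phi$ with one breakpoint per task. Its slope rises from roughly the tensity, which is the idle rate a job needs, to $1-U$, which is the idle rate available in the long run. The curve depends on the periods, but the final test does not.

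\begin{theorem}\label{t:edf}
A set of sporadic or bursty tasks is schedulable by G-EDF if
\begin{equation}\label{e:edf}
U+\sqrt{U\hat\gamma}+\hat\gamma\le1 .
\end{equation}
In particular, $U+\sqrt{U\gmax}+\gmax\le1$ suffices for every $m$.
\end{theorem}

\begin{proof}
We have $0<U<1$. Choose $g\ge\hat\gamma$ with $U+\sqrt{Ug}+g=1$, so that $0<g<1$ and $\ell_i\le gT_i$ for all $i$. Put
\[
b=\sqrt{Ug},\qquad a=g+b=1-U,\qquad \kappa=b/a .
\]
Then $1-\kappa=g/a$ and $(1-g)a=(U+b)(g+b)=b^2+b$. It follows that
\begin{equation}\label{e:ident}
g\kappa=b(1-\kappa),\qquad 1-g-\kappa=b\kappa .
\end{equation}
With $w_i=u_i/\Usum$ and $x^+=\max\{x,0\}$, define
\[
\psi(t)=b\sum_iw_i\,(t-\kappa T_i)^+,\qquad \phi(t)=gt+\psi(t).
\]
The function $\phi$ is continuous, $\phi(0)=0$, and all its slopes lie in $[g,a]$, where $a<1$. We verify (\ref{e:key}) for $\Pi_i=T_i$.

Fix $t>0$. The function $\psi$ is continuous and unbounded, and it is strictly increasing wherever it is positive. So there is a unique $\nu$ with
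\[
\psi(\nu)=\phi(t).
\]
Then $\phi(\nu)-\phi(t)=g\nu>0$. Hence $\nu>t$ and $g\nu\le a(\nu-t)$, that is,
\begin{equation}\label{e:tnu}
t\le\kappa\nu .
\end{equation}

\emph{The left side of (\ref{e:key}).} Let $z\in Z_i(t)$. Then $z\ge T_i$ and $\phi(z)\le\phi(t)+gT_i$. So $\psi(z)\le\phi(t)$, and therefore $T_i\le z\le\nu$. Moreover,
\[
a(\nu-z)\ge\phi(\nu)-\phi(z)\ge g(\nu-T_i),
\]
which gives $z\le\kappa\nu+(1-\kappa)T_i$. Since $u_i=mUw_i$,
\begin{equation}\label{e:demand}
\frac1m\sum_iW_i(t)\le U\sum_{i:\,T_i\le\nu}w_i\big(\kappa\nu+(1-\kappa)T_i\big).
\end{equation}

\emph{The right side of (\ref{e:key}).} Using $gt=\phi(t)-\psi(t)$, the definition of $\nu$, and (\ref{e:tnu}), we get
\begin{align*}
g\,(t-\phi(t))&=(1-g)\psi(\nu)-\psi(t)\\
&\ge(1-g)\psi(\nu)-\psi(\kappa\nu)=b\sum_iw_iB_i,
\end{align*}
where
\[
B_i=(1-g)(\nu-\kappa T_i)^+-\kappa(\nu-T_i)^+ .
\]
If $T_i>\nu$, then $B_i\ge0$. If $T_i\le\nu$, then by (\ref{e:ident})
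\[
B_i=(1-g-\kappa)\nu+g\kappa T_i=b\big(\kappa\nu+(1-\kappa)T_i\big).
\]
As $b^2/g=U$, the quantity $t-\phi(t)$ is at least the right side of (\ref{e:demand}). This proves (\ref{e:key}).

Finally, $\phi(T_k)\ge gT_k\ge\ell_k$ for every $k$. Lemma~\ref{l:key} applies and gives $R_k\le T_k$.
\end{proof}

\begin{corollary}\label{c:asym}
As $\gamma\to1$,
\[
U^*(\gamma)=(1-\gamma)^2-\Theta\big((1-\gamma)^3\big).
\]
\end{corollary}

\begin{proof}
Let $s=1-\gamma$, and let $V$ solve $V+\sqrt{V\gamma}+\gamma=1$. Then $(s-V)^2=(1-s)V$, or $V(1+s-V)=s^2$. By Theorem~\ref{t:edf}, $U^*(\gamma)\ge V\ge s^2/(1+s)\ge s^2-s^3$. The other direction is part 3 of Theorem~\ref{t:lower}.
\end{proof}

\subsection{Capacity Augmentation Bound}

\begin{theorem}\label{t:cap}
For sporadic or bursty tasks on $m$ processors, G-EDF has capacity augmentation bound
\[
\rho_m=2-\frac1m+\sqrt{1-\frac1m}\;<\;3 .
\]
\end{theorem}

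\begin{proof}
If $U\le1/\rho_m$ and $\gmax\le1/\rho_m$, the left side of (\ref{e:edf}) is at most $\big(1+\sqrt{1-1/m}+1-1/m\big)/\rho_m=1$.
\end{proof}

Since $\rho_m\le\rho_4<2.617$ for $m\le4$, the value $(3+\sqrt5)/2$ remains safe on up to four processors.

\section{A Better Global Scheduler}

In Table~\ref{tab:schedule}, a delayed fan starts shortly before its deadline and then outranks a job with a much shorter period. Placing the priority points \emph{after} the deadlines limits this effect.

\begin{definition}
For $\lambda>1$, G-EDF$_\lambda$ is the priority-point scheduler with $\Pi_i=\lambda T_i$.
\end{definition}

The deadlines to be met are unchanged. At run time, G-EDF$_\lambda$ needs only the release times, the periods and the number $\lambda$. It lies between G-EDF, which is $\lambda=1$, and G-RM, which is the limit $\lambda\to\infty$.

\subsection{Schedulability Bounds}

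\begin{theorem}\label{t:stretch}
Let $1<\lambda<2$. A set of sporadic or bursty tasks is schedulable by G-EDF$_\lambda$ if
\begin{equation}\label{e:stretch}
U\le2-\lambda\quad\text{and}\quad\hat\gamma\le(\lambda-1)^2 .
\end{equation}
In particular:
\begin{enumerate}
\item if $U\le1-\sqrt{\hat\gamma}$, the set is schedulable with $\lambda=2-U$;
\item for $\lambda=(1+\sqrt5)/2$, G-EDF$_\lambda$ has capacity augmentation bound $(3+\sqrt5)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\lambda-1$ and $\phi(t)=\delta t$. We have $\ell_i\le\delta^2T_i$. If $z\in Z_i(t)$, then $z\le t+\delta T_i$, and so $T_i+z-\Pi_i\le t$. Hence
\[
\sum_iW_i(t)\le mUt\le m(1-\delta)t,
\]
which is (\ref{e:key}). Also $\phi(\Pi_k)=\delta(1+\delta)T_k\ge\ell_k$. Lemma~\ref{l:key} gives
\[
R_k\le(1-\delta)(1+\delta)T_k+\delta^2T_k=T_k .
\]
Part 1 follows by substituting $\lambda=2-U$ in (\ref{e:stretch}). For part 2, the golden ratio satisfies $2-\lambda=(\lambda-1)^2=2/(3+\sqrt5)$.
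\end{proof}

By Theorem~\ref{t:lower}, no analysis of G-EDF can match part 2.

\subsection{Tightness for Bursty Tasks}

Call a global scheduler \emph{in-order} if each job has a fixed priority and, within each task, an earlier release means a higher priority. All priority-point schedulers are in-order. So are G-RM and all other task-level fixed-priority schedulers that rank the jobs of a task first-in first-out.

The next lemma uses a stream of small forks to delay a large batch of forks.

\begin{lemma}\label{l:batch}
Let $0<\gamma<1$, let $V\in(0,1)$ be rational, and let $\varepsilon>0$. There are arbitrarily large integers $T$ for which the following holds for all sufficiently large $m$. Some bursty task with relative deadline $T$, tensity at most $\gamma$ and utilization at most $m(V+\varepsilon)$ has a release sequence that ends with a batch of jobs at a time $r$. Under every in-order scheduler, this batch occupies all processors during $[r+\alpha,\,r+\alpha+VT)$ for an integer $\alpha\ge0$ with
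\[
\alpha\ge\Big(\frac{\gamma}{1-V}-\varepsilon\Big)T .
\]
\end{lemma}

\begin{proof}
Write $V=q/P$ with positive integers $q$ and $P$. For a large integer $N$, let $T=NP$ and $x=\lfloor\gamma T\rfloor-1$. Every job is a copy of $F(x,q)$, so the tensity is at most $\gamma$.

First consider a stream in which job $j$ is released at time $jP$, for $j=0,1,\dots$. Take any finite prefix, and let $m$ be at least the number of jobs. An unfinished head runs whenever a later head does, so heads finish in release order. If some fan is eligible, then so is the fan of the earliest unfinished job, and that fan occupies all processors for $q$ time units. If no fan is eligible, all released heads run.

Let $\alpha_j$ be the time from the release of job $j$ to the start of its fan. It is an integer that depends neither on $m$ nor on later jobs. During this time the head of job $j$ runs for $x$ units. Every earlier fan that starts at or after $jP$ also runs completely, and no head runs alongside it. Therefore
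\begin{equation}\label{e:age}
\alpha_j\ge x+q\cdot\big|\{i<j:\ iP+\alpha_i\ge jP\}\big| .
\end{equation}
Let $A=\liminf_j\alpha_j$. If $A$ is finite, then $\alpha_j\ge A$ for all large $j$, with equality infinitely often. Then (\ref{e:age}) gives
\[
A\ge x+q\lfloor A/P\rfloor>x+VA-q .
\]
Whether or not $A$ is finite, some index $j$ thus satisfies $\alpha_j>(x-q)/(1-V)$. Fix this $j$, and put $\alpha=\alpha_j$ and $r=jP$. For large $N$, $\alpha$ satisfies the stated bound.

Now release jobs $0,\dots,j-1$ as before, release $N$ jobs at time $r$, and let $m\ge j+N$. The heads of these $N$ jobs run at the same instants as the head of job $j$ did. Their fans then occupy all processors for $Nq=VT$ time units, starting at $r+\alpha$.

A closed interval of length $\Delta$ contains at most $N+\Delta/P=(T+\Delta)/P$ releases. So the sequence is legal for a bursty task with utilization $(x+mq)/P=mV+x/P$. This is at most $m(V+\varepsilon)$ for large $m$.
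\end{proof}

\begin{theorem}\label{t:tight}
Let $\gamma,U_0\in(0,1)$.
\begin{enumerate}
\item If $U_0>1-\sqrt\gamma$, then for some $m$ there is a bursty task set with $\gmax\le\gamma$ and $U\le U_0$ that no in-order scheduler schedules.
\item If $U_0+\sqrt{U_0\gamma}+\gamma>1$, then for some $m$ there is a bursty task set with $\gmax\le\gamma$ and $U\le U_0$ that G-EDF does not schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, choose a rational $V$ with $1-\sqrt\gamma<V<U_0$. Then $\gamma/(1-V)+V>1$. Apply Lemma~\ref{l:batch} with $\varepsilon$ so small that $V+\varepsilon\le U_0$ and $\alpha+VT>T$. A job of the batch misses its deadline.

For part 2, choose a rational $V\in(0,U_0)$ with
\[
0<1-V-\gamma<\sqrt{V\gamma}.
\]
Any rational slightly above the root of $V+\sqrt{V\gamma}+\gamma=1$ will do. The inequality $(1-V-\gamma)^2<V\gamma$ rearranges to
\begin{equation}\label{e:miss}
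V>(1-\gamma)\Big(1-\frac{\gamma}{1-V}\Big).
\end{equation}
Apply Lemma~\ref{l:batch} with a small $\varepsilon<U_0-V$ and a large $T$. If $\alpha+VT>T$, the batch already misses its deadline.

Otherwise add a sporadic task with period $T'=T-\alpha+1>VT$, consisting of one vertex of WCET $\lfloor\gamma T'\rfloor$. Release it at $r+\alpha$. Its deadline $r+T+1$ is later than all others, so it does not affect the batch and waits for $VT$ time units. By (\ref{e:miss}) and the bound on $\alpha$, we have $VT\ge(1-\gamma)T'+1$ when $\varepsilon$ is small and $T$ is large. Hence $VT+\lfloor\gamma T'\rfloor>T'$, and the new job misses its deadline. The normalized utilization is at most $V+\varepsilon+1/m$, which is below $U_0$ for large $m$.
\end{proof}

\begin{corollary}
For bursty tasks, among bounds that hold for all $m$, the least capacity augmentation bound of G-EDF is exactly $3$. The least bound of any in-order scheduler is exactly $(3+\sqrt5)/2$, and G-EDF$_\lambda$ attains it with $\lambda=(1+\sqrt5)/2$.
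\end{corollary}

\begin{proof}
Theorems~\ref{t:cap} and \ref{t:stretch} give the upper bounds. For any smaller $\rho>1$, apply Theorem~\ref{t:tight} with $U_0=\gamma=1/\rho$.
\end{proof}

\section{Comparison of the Bounds}

All the bounds are in closed form, so we compare them directly. Table~\ref{tab:bounds} lists the normalized utilization that each allows for sporadic tasks on arbitrarily many processors. Its third row evaluates (\ref{e:family}) with $k=1,1,2,3,10$, taking the infimum over $\theta$. The exact bound $U^*(\gamma)$ lies between the second and third rows.

\begin{table}[t]
\centering
\caption{Bounds on the normalized utilization (rounded).}
\label{tab:bounds}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccccc}
\hline
Tensity $\gamma$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
G-EDF, safe, from (\ref{e:valid}) & .468 & .205 & .086 & .027 & .0026\\
G-EDF, safe, Theorem~\ref{t:edf} & .646 & .368 & .191 & .073 & .0092\\
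G-EDF, limit, Lemma~\ref{l:family} & .768 & .441 & .225 & .085 & .0098\\
G-EDF, refuted bound (\ref{e:old}) & .810 & .490 & .250 & .090 & .0100\\
G-RM, as stated in \cite{source} & .438 & .322 & .214 & .118 & .0355\\
G-EDF$_\lambda$, safe, Theorem~\ref{t:stretch} & .684 & .452 & .293 & .163 & .0513\\
\hline
\end{tabular}
\end{table}

The region of G-EDF$_\lambda$ contains that of Theorem~\ref{t:edf}. Indeed, on the curve $U+\sqrt{U\gamma}+\gamma=1$ we have $\sqrt U+\sqrt\gamma\ge1$, so $1-U=\sqrt\gamma\,(\sqrt U+\sqrt\gamma)\ge\sqrt\gamma$. It also contains the G-RM region stated in \cite{source}, since for $0<\gamma<1$
\[
1-\sqrt\gamma=\frac{1-\gamma}{1+\sqrt\gamma}>\frac{1-\gamma}2>\frac{(1-\gamma)(2-\gamma)}{4-\gamma}.
\]
As $\gamma\to1$, Corollary~\ref{c:asym} shows that $1-\sqrt\gamma$ exceeds even the exact bound of G-EDF by an unbounded factor.

\section{Related Work}

Baruah et al.\ \cite{baruah12} introduced the sporadic DAG model. For G-EDF, Bonifaci et al.\ \cite{bonifaci} and Li et al.\ \cite{li13} proved a speedup factor of $2-1/m$, and \cite{li13} also proved a capacity augmentation bound of $4-2/m$. Our examples do not conflict with these results, nor with the lower bound in \cite{li13}. They refute the G-EDF upper bounds of \cite{li14,jiang20}. Chen and Agrawal \cite{chen14} gave further utilization-based tests for G-EDF and G-RM. Sun et al.\ derived a capacity augmentation bound for constrained deadlines \cite{sun18}, which tends to $1+2\sqrt2$ for implicit deadlines and large $m$, and later a two-parameter version \cite{sun20}.

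For G-RM, the capacity augmentation bounds stated in \cite{li14}, \cite{k2u} and \cite{source} are $3.73$, $3.62$ and $3.19$. Federated scheduling achieves a bound of $2$ for sporadic implicit-deadline tasks \cite{li14}, and this result is unaffected. It dedicates processors to tasks, so it lies outside the class of schedulers studied here.

Priority points are an established way to generalize G-EDF \cite{leontyev}. They have been tuned for the lateness \cite{erickson} and schedulability \cite{back} of sequential tasks, and for self-suspending tasks \cite{gunzel21}. G-EDF$_\lambda$ is a member of this family, and our contribution is its analysis for DAG tasks and the choice of $\lambda$. The idea of extending the analysis interval to an extremal point is due to Baker \cite{baker} and underlies the forced-forward analyses \cite{baruah10,bonifaci}. Lemma~\ref{l:key} replaces their fixed rate by a curve.

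On many processors, the head of a fork behaves much like a self-suspension. Deferred execution has invalidated an EDF test in that setting as well \cite{gunzel20}.

\section{Conclusions}

For implicit-deadline sporadic DAG tasks, G-EDF has neither the capacity augmentation bound $(3+\sqrt5)/2$ nor the utilization-tensity bound $(1-\gmax)^2$. The linear-time test $U+\sqrt{U\gmax}+\gmax\le1$ is a safe replacement. Stretching the priority points enlarges the guaranteed region to $U\le1-\sqrt{\gmax}$ and restores the constant $(3+\sqrt5)/2$. For bursty tasks on arbitrarily many processors, both regions are exact.

Two questions remain open for sporadic tasks. The first is the exact capacity augmentation bound of G-EDF, which lies between $(3+\sqrt6)/2$ and $3$. The second is whether some in-order scheduler has a bound below $(3+\sqrt5)/2$. By Theorem~\ref{t:tight}, improving either upper bound requires more of the sporadic model than its token-bucket constraint.

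\end{document}
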